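# Strong solutions of stochastic variational inequalities in every norm, and a logarithm that cannot be removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems ask for a point at which a population gradient is small, or at which no player of a game wants to deviate. Such a point is a strong solution of a variational inequality. We study how many samples are needed to find one when each sample is a bounded monotone operator, with no assumption on the geometry of the problem. The benchmark is the Rademacher average $R_n$ that governs the estimation of a single mean vector in that geometry. We prove three results. $(i)$ The minimax error for weak solutions is of order $R_n$. $(ii)$ The same holds for strong solutions of $L$-Lipschitz operators, up to a power of $\log(2+L)$ and with no further dependence on the dimension or the accuracy. $(iii)$ The dependence on $L$ cannot be removed. Already for smooth convex losses in Euclidean space, a gradient of norm $\varepsilon$ can require order $\varepsilon^{-2}\log L/\log(1/\varepsilon)$ samples, even if each sampled loss is observed in full.

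## 1 Introduction and overview

### 1.1 Motivation and formulation

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $G\subset\mathbb R^d$ be compact, convex and symmetric about the origin. We observe $n$ i.i.d. operators $F_{z_1},\dots,F_{z_n}:K\to G$. Each is *monotone*:
$$\langle F_z(x)-F_z(y),x-y\rangle\ge 0\qquad\text{for all }x,y\in K .$$
The goal is to solve the variational inequality of the mean operator $F=\mathbb E F_z$. Examples of monotone operators are gradients of convex losses and the gradient fields of convex-concave games and monotone multiplayer games. An estimator sees the sampled operators in full, so our question is purely statistical.

There are two standard measures of error, the weak (Minty) gap and the strong (Stampacchia) gap:
$$\mathrm{Gap}_{\rm w}(x)=\sup_{u\in K}\langle F(u),x-u\rangle,\qquad \mathrm{Gap}_{\rm s}(x)=\sup_{u\in K}\langle F(x),x-u\rangle .$$
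Monotonicity gives $0\le \mathrm{Gap}_{\rm w}\le \mathrm{Gap}_{\rm s}$. The strong gap bounds the players' total gain from unilateral deviations. When $F$ has a zero well inside $K$, it also bounds the norm of $F(x)$. In all our results the supremum over $u$ is inside the expectation.

Let $\|\cdot\|$ be the norm with unit ball $K-K$. Then $K$ has diameter one, and the dual norm is $\|g\|_*=\max_{x,y\in K}\langle g,x-y\rangle$. With independent uniform signs $\sigma_i$, define
$$R_n=\max_{g_1,\dots,g_n\in G}\ \mathbb E\Big\|\frac1n\sum_{i=1}^n\sigma_ig_i\Big\|_* .$$
We will use the standard facts that $R_n$ is nonincreasing, $nR_n$ is nondecreasing, and, by symmetrization,
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n g_i-\mathbb E g_1\Big\|_*\le 2R_n\qquad\text{for i.i.d. } g_i\in G. \tag{1}$$
We call an operator $A$ *$L$-Lipschitz* if $A(x)-A(y)\in L\|x-y\|\,G$ for all $x,y\in K$. When $G$ is the dual unit ball, this is the usual definition.

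By (1), we can evaluate $F$ to accuracy $2R_n$ at one point fixed in advance. Solving the variational inequality looks much harder, because the solution depends on the data. Indeed, the solution of the empirical problem can have constant error in high dimension, even for Euclidean convex minimization [SSSS10, Fel16]. This leaves three questions. $(i)$ Can weak solutions always be learned at rate $R_n$? $(ii)$ Can strong solutions? $(iii)$ Does the Lipschitz constant affect the number of samples, or only the amount of computation?

The last question arises already for Euclidean convex minimization. Foster et al. [FSS+19] placed the sample complexity of an $\varepsilon$-small gradient between $\varepsilon^{-2}$ and $\varepsilon^{-2}\log^3(L/\varepsilon)$, leaving open whether the lower bound is attainable.

### 1.2 Summary of results

Throughout, $c$ and $C$ denote positive absolute constants.

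**Weak solutions.** For every $K$ and $G$, the minimax expected weak gap lies between $R_n/12$ and $8R_n$ (Section 3.1). The operators need not be continuous.

**Strong solutions.** If the sampled operators are $L$-Lipschitz, an estimator achieves
$$\mathbb E\,\mathrm{Gap}_{\rm s}(\hat x)\le C\,T\,R_{\lfloor n/T\rfloor},\qquad T=\lceil\log_2(2+L)\rceil$$
(Section 3.2). For bounded $L$, the minimax strong gap is therefore of order exactly $R_n$ in every geometry. This also yields small gradients in arbitrary norms.

**Smoothness affects the sample complexity.** Let $n(\varepsilon,L)$ be the number of samples needed to reach $\mathbb E|\nabla f(\hat x)|\le\varepsilon$ in Euclidean space, uniformly over the dimension. Here the losses are convex, $1$-Lipschitz and $L$-smooth, and their mean $f$ has a minimizer in the unit ball. For small $\varepsilon$ and $L\ge\varepsilon^{-C}$, we show (Section 3.3) that
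$$\frac{c}{\varepsilon^2}\,\min\Big\{\frac{\log L}{\log(1/\varepsilon)},\ \frac1{\varepsilon^2}\Big\}\ \le\ n(\varepsilon,L)\ \le\ \frac{C\log^3L}{\varepsilon^2}. \tag{2}$$
So the $\varepsilon^{-2}$ lower bound of [FSS+19] is not attainable. We do not determine the exact power of $\log L$.

### 1.3 Related work

The standard guarantees for the weak gap come from stochastic mirror descent and mirror-prox [NJLS09, JNT11]. They require a uniformly convex potential, whose existence is tied to online learnability [SST11]. Sridharan [Sri12] proved statistical lower bounds in terms of Rademacher averages, and showed that mirror descent nearly matches them in well-behaved geometries. Remark 3.2 recalls a geometry in which online and statistical complexity are far apart. The empirical solution pays for the dimension [Fel16, CLY23, BL26].

For strong solutions, the best published rates we know of are Euclidean. Allen-Zhu [AZ18] introduced recursive regularization, and Foster et al. [FSS+19] used it to obtain the upper bound quoted above. Chen and Luo [CL24] reached $\tilde O(\varepsilon^{-2})$ for minimax problems. Recent work covers constrained problems and variational inequalities [Ala26, JLZ26]. These bounds contain powers of $\log(1/\varepsilon)$. On the other hand, they need only bounded variance, and the first-order methods among them are efficient and need only the mean operator to be monotone. Small gradients in non-Euclidean norms were studied in the deterministic setting in [DG24].

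Foster et al. also proved a logarithmic lower bound for stochastic first-order methods, by reduction from noisy binary search. That argument needs each sample to be evaluated at a single point. It does not apply when whole losses are observed.

Our proofs build on several earlier ideas. Averaging solutions over subsamples is a form of bagging [Bre96]. The closest precedent for the first step of Lemma A.1 is Montasser's leave-one-out analysis of bagging for robust classification [Mon26]. Our shrinking domains play the role of recursive regularization, and resemble the contracting-point methods of [DN23]. The control variates in Appendix B are those of SARAH [NLST17].

Our lower bound follows the strategy used against adaptive data analysis in [HU14, SU15], in which accurate answers identify sample points that are then made useless. That one accurate answer in stochastic convex optimization can expose order $\varepsilon^{-2}$ points was shown in [ADH+24]. Here the entire interaction must be encoded in convex functions that the learner can inspect everywhere.

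## 2 Mean estimation, weak solutions, shrinkage

Suppose first that each $F_z$ is a constant vector. Both gaps then equal $\langle F,x\rangle-\min_{u\in K}\langle F,u\rangle$. Minimizing the empirical linear function gives expected gap at most $2R_n$ by (1), and Theorem 1 shows that this is optimal up to a constant.

For nonconstant operators the two gaps differ. If $K=[-1,1]$ and $F(x)=x$, then $\mathrm{Gap}_{\rm w}(x)=x^2/4$ and $\mathrm{Gap}_{\rm s}(x)=|x|+x^2$. A weak gap of $R_n$ thus guarantees a strong gap of order $\sqrt{R_n}$ only.

We avoid this loss by repeatedly shrinking the domain halfway towards a weak solution. Set $K_0=K$, and for points $c_k\in K_{k-1}$ define
$$K_k=\tfrac12c_k+\tfrac12K_{k-1}. \tag{3}$$
These sets are nested, and $K_k$ is a translate of $2^{-k}K$.

**Lemma 2.1.** *For every $y\in K_t$ and $g\in\mathbb R^d$,*
$$\sup_{v\in K}\langle g,y-v\rangle=2^t\sup_{v\in K_t}\langle g,y-v\rangle+\sum_{k=1}^t2^{k-1}\langle g,c_k-y\rangle. \tag{4}$$

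*Proof.* Iterating (3) gives $2^tK_t=K+\sum_{k\le t}2^{k-1}c_k$. Also $2^t-\sum_{k\le t}2^{k-1}=1$. Substitute both into the right side. $\square$

Take $g=F(y)$, where $y$ is an exact strong solution on $K_t$. The first term on the right of (4) vanishes. Each $\langle F(y),c_k-y\rangle$ is at most the *weak* gap of $c_k$ on $K_{k-1}$. That domain is smaller than $K$ by the factor $2^{k-1}$, which cancels the weight in (4). So $t$ weak solutions locate an approximate strong solution to within distance $2^{-t}$. The argument uses no curvature of the norm, and no stage needs to succeed with high probability.

## 3 Theoretical results

We assume throughout that $(z,x)\mapsto F_z(x)$ is measurable and that empirical solutions are selected measurably. Such selections exist, for instance, when the sample space is countable or the operators are continuous.

### 3.1 Weak solutions

An *empirical solution* for $z_1,\dots,z_m$ is a point $x\in K$, together with vectors $g_1,\dots,g_m\in G$, such that for all $v\in K$ and $i\le m$,
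$$\langle g_i-F_{z_i}(v),x-v\rangle\ge0,\qquad \Big\langle\frac1m\sum_{i=1}^m g_i,\,x-v\Big\rangle\le0. \tag{5}$$
For continuous operators, one may take a strong solution $x$ of the empirical problem and $g_i=F_{z_i}(x)$.

Let $m=\lceil n/2\rceil$. The *half-sample average* is the mean of the empirical solutions over all $m$-element subsets of the first $2m-1$ observations. The next theorem is proved in Appendix A.

**Theorem 1.** *For all $K$, $G$ and $n$, the following hold.*

*$(a)$ For every distribution of monotone operators $K\to G$, the half-sample average satisfies $\mathbb E\,\mathrm{Gap}_{\rm w}(\hat x)\le8R_n$.*

*$(b)$ For every estimator, there is a distribution of constant operators under which $\mathbb E\,\mathrm{Gap}_{\rm w}(\hat x)=\mathbb E\,\mathrm{Gap}_{\rm s}(\hat x)\ge R_n/12$.*

**Remark 3.1** (Number of empirical problems). It suffices to average over $dn^2$ random subsets. By John's theorem, the resulting point is within expected distance $1/n$ of the full average. The weak gap is $R_1$-Lipschitz and $R_1\le nR_n$, so the bound increases by at most $R_n$.

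**Remark 3.2** (Comparison with online methods). Let $K$ be the probability simplex, viewed in its affine hull. Let $G$ be the convex hull of the vectors $\pm(1,\dots,1,0,\dots,0)$. Doob's inequality gives $R_n\le4/\sqrt n$ for every $d$. A binary search adversary forces online regret $n/2$ whenever $n\le\log_2d$. Hence Theorem 1 cannot be derived from a worst-case regret bound.

### 3.2 Strong solutions

The estimator runs (3), taking $c_k$ to be the half-sample average on $K_{k-1}$ from a fresh batch. After about $\log_2L$ stages, the operators vary little over the current domain. From then on we use control variates, which make the errors of all remaining stages summable. The details and the proof are in Appendix B.

**Theorem 2.** *Let $K$ and $G$ be arbitrary, and let the $F_z:K\to G$ be monotone.*

*$(a)$ Suppose each $F_z$ is $L$-Lipschitz. Let $T=\lceil\log_2(2+L)\rceil$ and $n\ge2T$. There is an estimator with*
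$$\mathbb E\,\mathrm{Gap}_{\rm s}(\hat x)\le C\,T\,R_{\lfloor n/T\rfloor}.$$

*$(b)$ If only the mean $F$ is $L$-Lipschitz, the same statement holds with $T=\lceil\log_2((2+L)n)\rceil$.*

Constant operators are $0$-Lipschitz. By Theorem 1$(b)$, part $(a)$ is therefore optimal up to a constant whenever $L$ is bounded.

**Corollary 3.3.** *Let $X$ be a finite-dimensional normed space. Suppose each $F_z:X\to X^*$ is monotone, has norm at most one everywhere, and is $L$-Lipschitz from $X$ to $X^*$. Suppose $F$ has a zero in the unit ball. Let $T=\lceil\log_2(2+4L)\rceil$, $n\ge 2T$ and $p=\lfloor n/T\rfloor$. Then an estimator achieves*
$$\mathbb E\|F(\hat x)\|_{X^*}\le C\,T\max_{\|g_i\|_{X^*}\le1}\mathbb E\Big\|\frac1p\sum_{i=1}^p\sigma_ig_i\Big\|_{X^*}.$$

*Proof.* Apply Theorem 2$(a)$ with $K$ the ball of radius two and $G$ the dual unit ball. If $x_*$ is the zero, monotonicity gives
$$\mathrm{Gap}_{\rm s}(x)=\langle F(x),x\rangle+2\|F(x)\|_{X^*}\ge\langle F(x),x_*\rangle+2\|F(x)\|_{X^*}\ge\|F(x)\|_{X^*}.\qquad\square$$

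For bounded $L$, the rate is $\sqrt{\log(2d)/n}$ for $X=\ell_1^d$, and $n^{-1/q}$ for $X=\ell_q^d$ with $2\le q<\infty$.

### 3.3 A lower bound for smooth convex minimization

Write $|\cdot|$ for the Euclidean norm. The next theorem is proved in Appendix C.

**Theorem 3.** *There are absolute constants $c,n_0$ such that the following holds. For all integers $n\ge n_0$ and $1\le T\le\sqrt n$, there is a dimension $d\le n^{6T}$ in which every estimator, possibly randomized, fails on some finitely supported distribution of functions $f_z:\mathbb R^d\to\mathbb R$. Specifically:*

*$(a)$ Each $f_z$ is convex and $1$-Lipschitz, with an $n^{36T}$-Lipschitz gradient. The mean $f=\mathbb Ef_z$ has a minimizer of norm at most $1/2$.*

*$(b)$ Given $n$ i.i.d. functions, observed in full, the estimator's output satisfies*
$$\mathbb P\Big(|\nabla f(\hat x)|\ge c\sqrt{T/n}\Big)\ge\frac34 .$$

When $K$ and $G$ are the Euclidean unit ball, these instances have $\mathrm{Gap}_{\rm s}\ge|\nabla f|/2$, while $R_n\le2/\sqrt n$. Hence the minimax strong gap can exceed the minimax weak gap by an unbounded factor.

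**Remark 3.4** (Derivation of (2)). The upper bound is Corollary 3.3. For the lower bound, let $p=\lfloor c_1\varepsilon^{-2}\rfloor$ for a small constant $c_1\le 1$, and assume $L\ge\varepsilon^{-144}$. Take
$$T=\min\Big\{p,\Big\lfloor\frac{\log L}{144\log(1/\varepsilon)}\Big\rfloor\Big\},\qquad n=pT.$$
Then $1\le T\le\sqrt n$ and $n^{36T}\le L$. Theorem 3 gives expected gradient norm at least $\frac34c/\sqrt p$, which exceeds $\varepsilon$.

## 4 Discussion

Two questions remain. *First,* the bounds in (2) do not match. Our construction uses a polynomial factor of smoothness for each round, while our estimator gains a factor of two in each stage. In particular, we do not know whether $O(\varepsilon^{-2})$ samples suffice when $L$ is an arbitrary fixed power of $1/\varepsilon$.

*Second,* our upper bounds assume that each sampled operator is monotone and bounded, and they solve empirical problems exactly. It would be useful to have a version in which only the noise $F_z-F$ is required to lie in $G$.

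## References

[ADH+24] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML, 2024.

[Ala26] A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380.

[AZ18] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[BL26] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

[Bre96] L. Breiman. Bagging predictors. Machine Learning, 1996.

[CL24] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.

[CLY23] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

[DG24] J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. Mathematical Programming, 2024.

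[DN23] N. Doikov, Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. Mathematical Programming, 2023.

[Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[FSS+19] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

[JLZ26] Y. Ji, G. Lan, J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.

[JNT11] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[Mon26] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

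[NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.

[NLST17] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[Sri12] K. Sridharan. Learning from an optimization viewpoint. PhD thesis, arXiv:1204.4145.

[SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[SST11] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

[SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

## Appendix A. Weak solutions: Proofs for Section 3.1

### A.1 The half-sample average

For use in Appendix B, we allow a known vector $b\in\mathbb R^d$, of any size, to be added to the mean operator. An empirical solution must now satisfy, for all $v\in K$ and $i\le m$,
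$$\langle g_i-F_{z_i}(v),x-v\rangle\ge0, \tag{6}$$
$$\Big\langle b+\frac1m\sum_{i=1}^m g_i,\,x-v\Big\rangle\le0. \tag{7}$$

We first check that one exists. Let $M_i(x)$ be the set of $g_i\in G$ satisfying (6). This set is convex and contains $F_{z_i}(x)$, and the map $M_i$ has a closed graph. Kakutani's theorem gives a fixed point of
$$(x,g_1,\dots,g_m)\mapsto\operatorname*{argmin}_{v\in K}\Big\langle b+\frac1m\sum_ig_i,v\Big\rangle\times\prod_iM_i(x),$$
and a fixed point satisfies (6) and (7).

We select the solution as a function of the unordered sample, and average the $g_i$ over repeated observations. Permuting the sample then fixes $x$ and permutes the $g_i$.

**Lemma A.1.** *The half-sample average of these solutions satisfies*
$$\mathbb E\sup_{u\in K}\langle F(u)+b,\hat x-u\rangle\le8R_n .$$

Theorem 1$(a)$ is the case $b=0$.

*Proof.* Since $R_m\le2R_n$, it suffices to take $n=2m-1$ and prove the bound $4R_m$.

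The supremum is over affine functions of $\hat x$ with bounded slopes. It can therefore be approximated uniformly by choosing $u=U(\hat x)$, with $U$ measurable and finitely valued. Fix such a $U$, and fix a point $o\in K$.

Add an independent observation $z_0$. For an $m$-subset $w\subset\{0,\dots,n\}$, write $x(w)$ and $g_i(w)$, $i\in w$, for its empirical solution. Let $\hat x_i$ be the average of $x(w)$ over the subsets that omit $i$. Let $\check x_i$ be the average over those that contain $i$. Put $u_i=U(\hat x_i)$. Thus $\hat x=\hat x_0$, and $u_i$ is a symmetric function of the observations other than $z_i$.

Since $z_0$ is independent of $(\hat x_0,u_0)$,
$$\mathbb E\langle F(u_0),\hat x_0-u_0\rangle=\mathbb E\langle F_{z_0}(u_0),\hat x_0-\check x_0\rangle+\mathbb E\langle F_{z_0}(u_0),\check x_0-u_0\rangle. \tag{8}$$

*Step 1: the first term.* Let $W$ be a uniform $m$-subset of the $2m$ indices, independent of the data. Let $s_i=1$ if $i\in W$ and $s_i=-1$ otherwise. Then $\check x_i-\hat x_i=2\,\mathbb E_W[s_i(x(W)-o)]$.

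The vectors $a_i=F_{z_i}(u_i)\in G$ do not depend on $W$. By exchangeability, the first term in (8) equals
$$\frac1{2m}\sum_{i=0}^n\mathbb E\langle a_i,\hat x_i-\check x_i\rangle=-\frac1m\,\mathbb E\Big\langle\sum_is_ia_i,\,x(W)-o\Big\rangle\le\frac1m\,\mathbb E\Big\|\sum_is_ia_i\Big\|_* .$$
We can generate $W$ by pairing the indices at random and choosing one member of each pair by a fair coin. Given the data and the pairing, $\sum_is_ia_i$ is the difference of two Rademacher sums of $m$ vectors in $G$. So the first term is at most $2R_m$.

*Step 2: monotonicity.* Let $w=\{0,\dots,m-1\}$. By symmetry in $z_1,\dots,z_n$, we may replace $\check x_0$ by $x(w)$ in the second term of (8). By (6), that term is then at most
$$\mathbb E\langle g_0(w),x(w)-u_0\rangle=\mathbb E\langle g_0(w),x(w)-u_n\rangle+\mathbb E\langle g_0(w),u_n-u_0\rangle. \tag{9}$$
Both $x(w)$ and $u_n$ are symmetric in $z_0,\dots,z_{m-1}$. In the first term on the right of (9), we may therefore replace $g_0(w)$ by $\frac1m\sum_{i\in w}g_i(w)$. By (7), this term is at most
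$$-\mathbb E\langle b,x(w)-u_n\rangle=-\mathbb E\langle b,\hat x_0-u_0\rangle .$$

*Step 3: the change of comparator.* Given $z_1,\dots,z_{m-1}$, write $g_0(w)=\gamma(z_0)$, and let $\bar\gamma$ be its conditional mean. Independence of $z_0$ gives $\mathbb E\langle\gamma(z_0),u_0\rangle=\mathbb E\langle\bar\gamma,u_0\rangle$.

Exchanging $z_0$ with $z_n$ gives $\mathbb E\langle\gamma(z_0),u_n\rangle=\mathbb E\langle\gamma(z_n),u_0\rangle$. By symmetry of $u_0$, the argument $z_n$ on the right can be replaced by any of $z_m,\dots,z_n$. Hence the last term of (9) equals
$$\mathbb E\Big\langle\frac1m\sum_{j=m}^{n}\big(\gamma(z_j)-\bar\gamma\big),\,u_0-o\Big\rangle .$$
Conditionally on $z_1,\dots,z_{m-1}$, the $m$ vectors $\gamma(z_j)$ are i.i.d. in $G$. By (1), this term is at most $2R_m$.

Adding the three bounds gives $\mathbb E\langle F(u_0)+b,\hat x_0-u_0\rangle\le4R_m$. $\square$

### A.2 Proof of Theorem 1$(b)$

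This is a standard argument with random signs. Let $g_1,\dots,g_n$ attain $R_n$, and let $h_1,\dots,h_{3n}$ list each of them three times. Draw uniform signs $\sigma_1,\dots,\sigma_{3n}$. Let $z$ be uniform on $\{1,\dots,3n\}$, and set $F_z\equiv\sigma_zh_z$.

For a symmetric random vector $V$, we have $\mathbb E\min_{u\in K}\langle V,u\rangle=-\frac12\mathbb E\|V\|_*$. A sum of three signs is a uniform sign times an independent magnitude of mean $3/2$. Jensen's inequality therefore gives
$$\mathbb E\min_{u\in K}\langle F,u\rangle\le-\frac1{3n}\cdot\frac32\cdot\frac{nR_n}2=-\frac{R_n}4 .$$

Let $I$ be the set of sampled indices, so $|I|\le n$. Given $I$ and its signs, the other signs are centered and independent of $\hat x$. Thus
$$\mathbb E\langle F,\hat x\rangle=\frac1{3n}\,\mathbb E\Big\langle\sum_{i\in I}\sigma_ih_i,\hat x\Big\rangle\ge-\frac{R_n}6 .$$
The expected gap is at least $R_n/12$ on average over the signs, and hence for some choice of them. $\square$

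## Appendix B. Strong solutions: Proofs for Section 3.2

We use three facts.

First, the Rademacher average of the pair $(K_k,\gamma G)$ is $2^{-k}\gamma R_n$. An $L$-Lipschitz operator on $K$ is $2^{-k}L$-Lipschitz relative to the pair $(K_k,G)$.

Second, a continuous operator on a compact convex set has a point with strong gap zero. This is the Hartman–Stampacchia theorem.

Third, if $F$ is $L$-Lipschitz, then
$$\mathrm{Gap}_{\rm s}(x)\le\mathrm{Gap}_{\rm s}(y)+(1+L)R_1\|x-y\|. \tag{10}$$
This follows from $R_1=\max_{g\in G}\|g\|_*$ and the identity
$$\langle F(x),x-v\rangle=\langle F(y),y-v\rangle+\langle F(y),x-y\rangle+\langle F(x)-F(y),x-v\rangle .$$

### B.1 Shrinking the domain

Run (3) for $T$ stages, with $c_k$ the half-sample average on $K_{k-1}$ from a fresh batch of size $p$. Let $\Delta_k$ be the weak gap of $c_k$ on $K_{k-1}$. Lemma A.1, applied conditionally on the earlier batches, gives $\mathbb E\Delta_k\le8\cdot2^{1-k}R_p$.

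By Lemma 2.1, simultaneously for all $y\in K_T$,
$$\mathrm{Gap}_{\rm s}(y)\le2^T\sup_{v\in K_T}\langle F(y),y-v\rangle+Z,\qquad Z=\sum_{k=1}^T2^{k-1}\Delta_k,\qquad\mathbb EZ\le8TR_p. \tag{11}$$

*Proof of Theorem 2$(b)$.* Take $p=\lfloor n/T\rfloor$ and output $\hat x=c_T$, which lies in $K_T$. Let $y$ be an exact strong solution for $F$ on $K_T$. By (10) and (11),
$$\mathrm{Gap}_{\rm s}(\hat x)\le Z+(1+L)2^{-T}R_1\le Z+R_1/n\le Z+R_n .$$
Take expectations. $\square$

### B.2 Operators with Lipschitz constant one

**Proposition B.1.** *If every $F_z$ is $1$-Lipschitz, there is an estimator with $\mathbb E\,\mathrm{Gap}_{\rm s}(\hat x)\le CR_n$.*

*Proof.* Every point has gap at most $R_1\le nR_n$. We may therefore assume that $n$ is large enough for $n\ge4t^2$, where $t=\lceil\log_2n\rceil$.

Stage $k\le t$ uses two fresh batches of size $n_k=\lfloor n/(4k^2)\rfloor$. The total is at most $n$, and $R_{n_k}\le8k^2R_n$.

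Fix $a_1\in K$, and put $a_k=c_{k-1}$ for $k\ge2$, so that $a_k\in K_{k-1}$. The first batch of stage $k$ produces an estimate $b_k$ of $F(a_k)$:

- $b_1$ is the batch mean of $F_z(a_1)$.
- For $k\ge2$, $b_k$ is $b_{k-1}$ plus the batch mean of $F_z(a_k)-F_z(a_{k-1})$.

Set $e_k=b_k-F(a_k)$ and $e_0=0$. The vectors averaged at stage $k$ lie in $2^{2-k}G$, so (1) gives
$$\mathbb E\|e_k-e_{k-1}\|_*\le2^{3-k}R_{n_k}. \tag{12}$$

On $K_{k-1}$, the operators $F_z(\cdot)-F_z(a_k)$ are monotone and take values in $2^{1-k}G$. Let $c_k$ be their half-sample average from the second batch, with known vector $b_k$, and define $K_k$ by (3). Their mean plus $b_k$ is $F+e_k$. Lemma A.1 therefore gives
$$\Delta_k:=\sup_{u\in K_{k-1}}\langle F(u)+e_k,c_k-u\rangle,\qquad\mathbb E\Delta_k\le8\cdot4^{1-k}R_{n_k}. \tag{13}$$

Let $y$ be an exact strong solution for $F+e_t$ on $K_t$. Apply Lemma 2.1 with $g=F(y)+e_t$, and use $\|c_k-y\|\le2^{1-k}$:
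$$\mathrm{Gap}_{\rm s}(y)\le\|e_t\|_*+\sum_{k=1}^t\Big(2^{k-1}\Delta_k+\|e_t-e_k\|_*\Big)\le\sum_{k=1}^t\Big(2^{k-1}\Delta_k+k\|e_k-e_{k-1}\|_*\Big).$$
By (12) and (13), the right side has expectation at most $CR_n\sum_{k\ge1}k^32^{-k}$, and the series converges.

Output $\hat x=c_t$. By (10), its gap exceeds that of $y$ by at most $2^{1-t}R_1\le2R_n$. $\square$

*Proof of Theorem 2$(a)$.* Run the procedure of Section B.1 with $p=\lfloor n/(2T)\rfloor$. Since $2^{-T}L\le1$, Proposition B.1 applies on $K_T$ with the remaining samples, of which there are at least $n/2$. It returns $\hat x\in K_T$ with
$$\mathbb E\sup_{v\in K_T}\langle F(\hat x),\hat x-v\rangle\le C\,2^{-T}R_n .$$
Now (11) gives $\mathbb E\,\mathrm{Gap}_{\rm s}(\hat x)\le CR_n+8TR_p$. Finally, $R_n\le R_{\lfloor n/T\rfloor}$ and $R_p\le3R_{\lfloor n/T\rfloor}$. $\square$

## Appendix C. Analysis of the hard instance: Proofs for Section 3.3

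The instance encodes $T$ successive mean estimation problems at well separated scales. An accurate answer to one problem must correlate with the noise of about $n/T$ sample points. In all later problems, these points receive data unrelated to the population mean.

Each point is routed using only its own data, so inspecting its loss reveals nothing about unobserved data. The routing uses a grid. We include many shifts of the grid, so that the learner gains nothing by answering near the boundary of a cell.

Assume throughout that $n$ exceeds a large absolute constant, and set
$$\beta=\sqrt{\frac T{2n}},\quad\tau=\frac1{8n},\quad N=n^5,\quad D=N+1,\quad J=n^6,\quad\eta=n^{-5},\quad r=n^{-35}.$$
Then $(2n)^{-1/2}\le\beta\le n^{-1/4}$ and $T\beta^2\le1/2$. The index $z$ is uniform on $[N]=\{1,\dots,N\}$.

### C.1 Construction

**Blocks.** A block of depth $k\in\{0,\dots,T-1\}$ is a word $b=(j_1,\dots,j_k)\in[J]^k$. Its ancestors are its proper prefixes, and $b|i$ denotes its prefix of length $i$. The variable is $x=(x_b)_b$ with $x_b\in\mathbb R^D$, so $d\le DTJ^{T-1}\le n^{6T}$. For $b$ of depth $k$, put
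$$r_b=r^{k+1},\qquad w_b=(TJ^k)^{-1/2},\qquad u_b=x_b/r_b .$$
We have $\sum_bw_b^2=1$. For each block $a$,
$$\sum_{b\text{ descendant of }a}w_br_b\le\lambda\,w_ar_a,\qquad\lambda:=\sum_{i\ge1}(\sqrt J\,r)^i\le2n^{-32}. \tag{14}$$

**Grids and contexts.** For $j\in[J]$, let $\Lambda_j=\eta\,(\mathbb Z^D+(j/J)\mathbf 1)$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ with

- $\zeta(t)=1$ for $|t|\le\frac12-\frac1J$,
- $\zeta(t)=0$ for $|t|\ge\frac12-\frac1{2J}$,
- $|\zeta'|\le CJ$ and $|\zeta''|\le CJ^2$.

Let $\chi(v)=\prod_{i=1}^D\zeta(v_i/\eta)$.

A *context* over $b=(j_1,\dots,j_k)$ is a tuple $\omega=(j_1,c_1,\dots,j_k,c_k)$ with $c_i\in\Lambda_{j_i}$. Define
$$\chi_\omega(x)=\prod_{i=1}^k\mathbf 1\{|c_i|\le1\}\,\chi(u_{b|i-1}-c_i).$$
For fixed $b$, only finitely many of these functions are nonzero, and their supports are disjoint. The empty context has $\chi_\omega=1$.

**Data.** A *node* is a pair $(\omega,\ell)$, where $\omega$ has depth $k$ and $\ell\in\mathbb Z^k$. To each node, assign an independent Haar-distributed orthonormal basis $(e_0,e_1,\dots,e_N)$ of $\mathbb R^D$.

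For each $z\in[N]$ we define labels $\ell_z(\omega)$ and vectors $q_z(\omega)$ recursively. The label of the empty context is empty, and
$$q_z(\omega)=\beta e_0+e_z\quad\text{in the basis of the node }(\omega,\ell_z(\omega)),$$
$$\ell_z(\omega,j,c)=\Big(\ell_z(\omega),\ \Big\lfloor\frac{\langle c,q_z(\omega)\rangle}\tau+\frac jJ\Big\rfloor\Big). \tag{15}$$
In particular, $|q_z(\omega)|\le2$.

**Losses.** Let $\rho\ge4$ be an absolute constant, chosen below. Let $\Phi(u)=|u|^2/2$ for $|u|\le\rho$, and $\Phi(u)=\rho|u|-\rho^2/2$ otherwise. Let $\psi(u)=\theta(|u|/\rho)\,u$, where $\theta$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$.

The function $u\mapsto\langle q,\psi(u)\rangle$ has gradient norm at most $C_1|q|$ and Hessian norm at most $C_1|q|/\rho$, for an absolute constant $C_1$. Take $\rho\ge8C_1$ and $\kappa=(\rho+2C_1+1)^{-1}$. Define
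$$\Psi_{z,b}(x)=\sum_{\omega\text{ over }b}\chi_\omega(x)\,\langle q_z(\omega),\psi(u_b)\rangle,\qquad f_z(x)=\kappa\sum_bw_br_b\big[\Phi(u_b)-\Psi_{z,b}(x)\big].$$

### C.2 Proof of Theorem 3$(a)$

This part holds for every realization of the bases. Write $\partial_b$ for differentiation in $u_b$, and call $b$ *inner* if $|u_b|<\rho$. The function $\Psi_{z,b}$ and its derivatives vanish unless $b$ and all its ancestors are inner.

We have $|\nabla\chi|\le C\sqrt DJ/\eta$ and $\|\nabla^2\chi\|_{\rm op}\le CDJ^2/\eta^2$. With $M=n^{14}$, it follows that for all ancestors $a,a'$ of $b$,
$$|\partial_a\Psi_{z,b}|\le M,\quad\|\partial_a\partial_b\Psi_{z,b}\|_{\rm op}\le M,\quad\|\partial_a\partial_{a'}\Psi_{z,b}\|_{\rm op}\le M^2,\quad\|\partial_b^2\Psi_{z,b}\|_{\rm op}\le\tfrac14 .$$

**Gradient.** By (14), the descendants of $b$ contribute at most $M\lambda$ to the bracket below:
$$\nabla_{x_b}f_z=\kappa w_b\big[\nabla\Phi(u_b)-\partial_b\Psi_{z,b}+\xi_{z,b}\big],\qquad|\xi_{z,b}|\le M\lambda\le n^{-17}. \tag{16}$$
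The bracket has norm at most $1/\kappa$. Since $\sum_bw_b^2=1$, we get $|\nabla f_z|\le1$.

**Convexity and smoothness.** Consider a direction $(\delta_b)_b$ in the $u$ variables. Let $A_b=\sum_a|\delta_a|$, summed over the ancestors of $b$. The second derivative of $\Psi_{z,b}$ in this direction has absolute value at most
$$\tfrac14|\delta_b|^2+2M|\delta_b|A_b+M^2A_b^2\ \le\ \tfrac12|\delta_b|^2+5M^2T\sum_{a\text{ ancestor of }b}|\delta_a|^2 .$$
Multiply by $w_br_b$ and sum over the blocks where this derivative is nonzero. By (14), the total is at most
$$\big(\tfrac12+5M^2T\lambda\big)\sum_{b\text{ inner}}w_br_b|\delta_b|^2\le\sum_{b\text{ inner}}w_br_b|\delta_b|^2 .$$
The Hessian of $\Phi$ is the identity on inner blocks, and lies between zero and the identity almost everywhere else. Returning to the $x$ variables, we obtain $0\preceq\nabla^2f_z\preceq2r^{-T}I$ almost everywhere. Since $f_z$ is $C^{1,1}$, it is convex and its gradient is $n^{36T}$-Lipschitz.

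**Minimizer.** The mean $f$ is coercive, because $\Phi$ is coercive and each $\Psi_{z,b}$ is bounded. If $b$ is not inner, then $\nabla_{x_b}f=\kappa w_b\nabla\Phi(u_b)\ne0$. So every block of a minimizer $x_*$ is inner, and
$$|x_*|^2\le\rho^2\sum_{k\ge0}J^kr^{2k+2}\le\tfrac14 .\qquad\square$$

### C.3 Proof of Theorem 3$(b)$

Let $S\subset[N]$ be the set of sampled indices, so $|S|\le n$. We may reveal the indices to the estimator. Probabilities below include the randomness of the bases.

**A random path.** Draw $j_1,\dots,j_{T-1}$ uniformly from $[J]$, independently of each other and of everything else. Let $b_k=(j_1,\dots,j_k)$, and let $v_k$ be the value of $u_{b_k}$ at the output $\hat x$. Let $c_{k+1}$ be a nearest point of $\Lambda_{j_{k+1}}$ to $v_k$, and set $\omega_k=(j_1,c_1,\dots,j_k,c_k)$.

Define reference labels $\ell_k^*$ recursively, starting from the empty label. Write $(e^k_0,\dots,e^k_N)$ for the basis of the node $(\omega_k,\ell_k^*)$, and set
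$$t_k=\frac{\beta\langle v_k,e_0^k\rangle}\tau,\qquad\ell^*_{k+1}=\Big(\ell_k^*,\ \Big\lfloor t_k+\frac{j_{k+1}}J\Big\rfloor\Big).$$
Finally, define
$$B_k=\{z\in[N]:\ell_z(\omega_k)=\ell_k^*\},\qquad\nu_k=e_0^k-\beta\sum_{z\in S\cap B_k}e_z^k,\qquad\Gamma_k=\frac{\nabla_{x_{b_k}}f(\hat x)}{\kappa w_{b_k}} .$$
The sets $B_k$ decrease with $k$, and $B_0=[N]$.

**Lemma C.1.** *With probability at least $3/4$, the following hold together.*

*$(i)$ For every $k\le T-2$, we have $\chi(v_k-c_{k+1})=1$, and $t_k+j_{k+1}/J$ is at distance more than $1/(50T)$ from $\mathbb Z$.*

*$(ii)$ For every $k\le T-1$, we have $|\langle v_k,\nu_k\rangle|\le\beta|v_k|/4$.*

*$(iii)$ $\sum_k|\Gamma_k|^2\le10\,T\,|\nabla f(\hat x)|^2/\kappa^2$.*

*Proof.* $(i)$ The index $j_{k+1}$ is independent of $(v_k,t_k)$. An arc of length $a$ in $\mathbb R/\mathbb Z$ contains at most $aJ+1$ of the points $j/J$. Each coordinate of $v_k$ therefore rules out at most three shifts. The probability that $(i)$ fails is at most
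$$T\Big(\frac{3D}J+\frac1{25T}+\frac1J\Big)\le\frac1{20}.$$

$(ii)$ Fix a node $(\omega,\ell)$ of depth $k$, with basis $(e_0,\dots,e_N)$. Condition on the sampled indices, the estimator's seed, the path, and the bases of all other nodes. This fixes the set $I=\{z\in S:\ell_z(\omega)=\ell\}$, which depends only on bases of smaller depth.

By (15), the observed functions depend on the remaining basis only through the vectors $\beta e_0+e_z$ with $z\in I$. Condition on these vectors too. The output $\hat x$ is now determined. So is the event $\{(\omega_k,\ell_k^*)=(\omega,\ell)\}$, which depends only on $\hat x$, the path, and bases of smaller depth.

The vector $\nu=e_0-\beta\sum_{z\in I}e_z$ is orthogonal to each $\beta e_0+e_z$, $z\in I$. By Haar invariance, it is conditionally uniform on the sphere of radius $(1+\beta^2|I|)^{1/2}$ in their orthogonal complement. That complement has dimension at least $D-n$. Markov's inequality, followed by summation over the countably many nodes, gives
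$$\mathbb P\Big(|\langle v_k,\nu_k\rangle|>\frac{\beta|v_k|}4\Big)\le\frac{16(1+\beta^2n)}{\beta^2(D-n)}\le\frac{48n}{D-n}.$$
The sum over $k$ is at most $1/20$.

$(iii)$ Averaging over the path alone gives $\mathbb E_{\rm path}\sum_k|\Gamma_k|^2=T|\nabla f(\hat x)|^2/\kappa^2$. By Markov's inequality, $(iii)$ fails with probability at most $1/10$. $\square$

We now show that $|\nabla f(\hat x)|>\kappa\beta/40$ on the event of Lemma C.1. Suppose not. Then $(iii)$ gives $\sum_k|\Gamma_k|^2\le T\beta^2/160$. Consequently,
$$|\Gamma_k|\le\tfrac1{10}\ \text{ for all }k,\qquad|\Gamma_k|\le\beta/8\ \text{ for at least }3T/5\text{ values of }k. \tag{17}$$

**Step 1: most of the population follows the reference labels.** We prove by induction on $k$ that
$$\chi_{\omega_k}(\hat x)=1,\qquad N-|B_k|\le k\,(100T/\tau)^2. \tag{18}$$
This is clear for $k=0$. Assume it for $k$, and let $\bar q=N^{-1}\sum_zq_z(\omega_k)$. Since $T(100T/\tau)^2\le Cn^{7/2}$,
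$$|\bar q-\beta e_0^k|\le N^{-1/2}+\frac{3(N-|B_k|)}N\le Cn^{-3/2}.$$
Averaging (16) over $z$ gives
$$\Gamma_k=\nabla\Phi(v_k)-\nabla\langle\bar q,\psi\rangle(v_k)+\xi,\qquad|\xi|\le n^{-17}.$$
By (17), $\min\{|v_k|,\rho\}=|\nabla\Phi(v_k)|\le\frac1{10}+2C_1\beta+n^{-17}\le\frac12$. Near $v_k$, the function $\Phi$ is therefore quadratic and $\psi$ is the identity. So $\Gamma_k=v_k-\bar q+\xi$, and
$$|v_k|\le\tfrac12,\qquad|v_k-\beta e_0^k|\le|\Gamma_k|+\beta/8. \tag{19}$$

Now let $k\le T-2$. Since $|c_{k+1}-v_k|\le\eta\sqrt D/2$, we have $|c_{k+1}|\le1$. Together with $(i)$, this gives $\chi_{\omega_{k+1}}(\hat x)=1$. For $z\in B_k$,
$$\Big|\frac{\langle c_{k+1},q_z(\omega_k)\rangle}\tau-t_k-\frac{\langle v_k,e_z^k\rangle}\tau\Big|\le\frac{\eta\sqrt D}\tau\le\frac1{100T}. \tag{20}$$
By $(i)$, (15) and (20), every $z\in B_k$ with $|\langle v_k,e_z^k\rangle|\le\tau/(100T)$ belongs to $B_{k+1}$. Bessel's inequality leaves at most $(100T/\tau)^2$ exceptions. This completes the induction, and (19) holds for every $k$.

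**Step 2: each accurate answer uses up sample points.** Define
$$X_k=\{z\in S\cap B_k:\ |\langle v_k,e_z^k\rangle|>2\tau\}.$$
For $k\le T-2$ and $z\in X_k$, (20) shows that $\langle c_{k+1},q_z(\omega_k)\rangle/\tau$ differs from $t_k$ by more than one. Hence $z\notin B_{k+1}$. The sets $X_0,\dots,X_{T-1}$ are therefore disjoint subsets of $S$.

Consider $k$ with $|\Gamma_k|\le\beta/8$. By (19), $|v_k-\beta e_0^k|\le\beta/4$, so
$$\langle v_k,e_0^k\rangle\ge\frac{3\beta}4,\qquad\sum_{z=1}^N\langle v_k,e_z^k\rangle^2\le\frac{\beta^2}{16}.$$
The first inequality and $(ii)$ give $\sum_{z\in S\cap B_k}\langle v_k,e_z^k\rangle\ge1/2$. The indices outside $X_k$ contribute at most $2\tau n=1/4$ to this sum. By Cauchy–Schwarz,
$$\frac14\le\sum_{z\in X_k}\langle v_k,e_z^k\rangle\le\frac\beta4\sqrt{|X_k|}.$$
Thus $|X_k|\ge\beta^{-2}=2n/T$. By (17) this holds for at least $3T/5$ values of $k$. Disjointness then gives $|S|\ge6n/5$, a contradiction.

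We have shown that
$$\mathbb P\Big(|\nabla f(\hat x)|>\frac\kappa{40}\sqrt{\frac T{2n}}\Big)\ge\frac34$$
when the bases are random. The same bound therefore holds for at least one fixed realization of the bases. $\square$
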